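# Generic Convergence Rates for ε-Approximations of Pessimistic Bi-Level Problems: A Curse of Dimension for Continuous Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ε-approximation of Tsoukalas, Wiesemann and Rustem protects the leader of a pessimistic bi-level problem against all ε-optimal responses. We ask how fast its value converges after a generic perturbation that adds a linear term and a multiple of $\|y\|^2$ to the follower's objective and shifts the leader's constraint. Our main result is a lower bound. For every large $m$, we construct a problem with $m$ follower variables whose error is at least of order $\epsilon^{O(\log m/m)}$ for 99% of the perturbations in a unit cube. Its decision sets are boxes, the leader's objective is continuous, and the other functions are polynomials. The exponent is optimal up to the logarithm: for continuous data on compact sets, with a constraint that is Lipschitz in the follower's variables, every exponent below $1/(m+3)$ is achieved almost everywhere. For semi-algebraic Lipschitz data, the generic error is $O(\epsilon^{1/3})$ in every dimension, and this exponent is sharp.

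## 1 Introduction

We consider the independent pessimistic bi-level problem

$$\min_{x\in X} f(x) \tag{1.1a}$$

subject to

$$g(x,y)\le b\qquad\forall y\in\mathcal Y_p(x)=\arg\max_{y'\in Y}h_p(x,y'), \tag{1.1b}$$

where $p=(u,t,b)\in\mathbb R^m\times\mathbb R\times\mathbb R$ and

$$h_p(x,y)=h(x,y)+u^\top y-\tfrac t2\|y\|^2 .$$

Throughout, $X\subseteq\mathbb R^n$ and $Y\subseteq\mathbb R^m$ are non-empty compact sets, $f,g,h$ are continuous, and $g(x,\cdot)$ is Lipschitz with a constant $\Lambda$ independent of $x$. Norms are Euclidean unless marked otherwise.

For $p=0$, this is the model of Tsoukalas, Wiesemann and Rustem [17]. A leader chooses $x$, and the choice must remain feasible whichever optimal response $y$ the follower selects. The parameters $u$ and $t$ can be read as linear and quadratic cost coefficients of the follower, and $b$ as a budget of the leader.

The feasible region of (1.1) need not be closed. For this reason, the method of [17] replaces $\mathcal Y_p(x)$ by

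$$\mathcal Y_{p,\epsilon}(x)=\Big\{y\in Y: h_p(x,y)>\max_{y'\in Y}h_p(x,y')-\epsilon\Big\}.$$

Let $\theta(p,\epsilon)$ be the resulting optimal value and $\theta^*(p)$ the infimum in (1.1). Let $\theta^o(p)$ be the optimistic value, for which $g(x,y)\le b$ is only required for some $y\in\mathcal Y_p(x)$. Infeasible problems have value $+\infty$. Clearly,

$$\theta^o(p)\le\theta^*(p)\le\theta(p,\epsilon).$$

In [17], convergence of the approximate values to $\theta^*$ is obtained under a stability condition, without a rate. We study how far this result can be sharpened. Two examples indicate what can be expected.

**Flat costs.** Let $Y=[-1,1]$, $x=(v,\tau)\in[-1,1]\times[-1,2]$, $f=\tau$, $g=|y|-\tau$ and $h=-vy-e^{-1/|y|}$, extended continuously to $y=0$. Take $t=0$ and $|u|,|b|\le1/2$. The choice $v=u$ shows that $\theta^*=-b$.

If $u\ge v$, the follower has a maximiser $y^*\ge0$, and every $y\in[y^*,1]$ with $e^{-1/y}<\epsilon$ is ε-optimal. The case $u\le v$ is symmetric. Hence the error is at least $1/\ln(1/\epsilon)$ for small $\epsilon$. Perturbing $u$ and $b$ alone therefore yields no power rate, which is why we also perturb the curvature $t$.

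**Costly incentives.** A principal wants an agent to stay near $y=0$, and can buy a quadratic penalty of strength $a$ at price $a$. Let $Y=[-1,1]$, $x=(v,a,\tau)\in[-\frac14,\frac14]^2\times[-1,2]$ and

$$f=\tau+a,\qquad g=|y|-\tau,\qquad h=-vy-\tfrac a2y^2 .$$

Take $|u|,|t|,|b|\le1/8$ and put $s=t+a$. With the best choice of $\tau$, the principal's cost is $S+s-t-b$, where $S$ is the supremum of $|y|$ over the anticipated responses.

If $s\le0$, an endpoint of $Y$ is optimal for the agent, and $S+s\ge5/8$. If $s>0$, the ε-optimal responses give $S\ge\min\{1,\sqrt{2\epsilon/s}\}$, with equality for $v=u$. We have $\theta^*=-t-b$, and minimising over $s$ gives

$$\theta(p,\epsilon)-\theta^*(p)=3(\epsilon/2)^{1/3}\qquad(\epsilon\le2^{-8}). \tag{1.2}$$

With $g=y^2-\tau$, the same calculation gives the error $2\sqrt{2\epsilon}$. Both formulas hold on a whole cube of perturbations.

Our main result shows that much slower convergence can survive perturbation.

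**Theorem 1.1.** *Let $L\ge32$ be an integer, $m\ge L\lceil22\ln L\rceil$ and $\eta\in(0,1)$. There are a constant $c_0>0$ and an instance of (1.1), with boxes $X\subseteq\mathbb R^{2m+2}$ and $Y\subseteq\mathbb R^m$, continuous $f$, quadratic $g$ and cubic $h$, such that $\theta^*(p)$ is finite and*

$$\theta(p,\epsilon)-\theta^*(p)\ge c_0\,\epsilon^{34/L}\qquad\forall\epsilon\in(0,1]$$

*for all $p$ in a subset of $[0,1]^{m+2}$ of measure at least $1-\eta$.*

Two upper bounds show how close this is to the worst case, and when the effect disappears.

**Theorem 1.2.** *Under the standing assumptions, almost every $p$ with $\theta^o(p)<\infty$ satisfies $\theta^*(p)=\theta^o(p)$ and $\theta(p,\epsilon)-\theta^*(p)=O(\epsilon^\kappa)$ for every $\kappa<1/(m+3)$.*

**Theorem 1.3.** *Assume in addition that $X,Y,g,h$ are semi-algebraic and $f$ is Lipschitz. Outside a semi-algebraic null set, every $p$ with $\theta^o(p)<\infty$ satisfies $\theta^*(p)=\theta^o(p)$ and*

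$$\theta(p,\epsilon)-\theta^*(p)=O(\epsilon^{1/3}).$$

*If $g$ extends to a $C^2$ function on $\mathbb R^n\times\mathbb R^m$, the error is $O(\epsilon^{1/2})$. Neither exponent can be increased.*

The $O$-terms refer to $\epsilon\to0$, with constants that may depend on the instance and on $p$.

Let $\kappa_m$ be the supremum of the exponents for which Theorem 1.2 holds for all instances with $m$ follower variables. Taking $L=\lfloor m/(23\ln m)\rfloor$ in Theorem 1.1 gives

$$\frac1{m+3}\le\kappa_m\le\frac{810\ln m}{m}\qquad\text{for all large }m. \tag{1.3}$$

The constants are not optimised, and the lower bound on the error is informative only when $m$ is in the thousands or larger.

Section 2 discusses earlier work. Section 3 proves the upper bounds. Section 4 contains the geometric construction behind the lower bound, and Section 5 turns it into a bi-level problem. Section 6 lists open questions.

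## 2 Relation to existing research

We first review approximation results for bi-level problems and then identify the ideas that we borrow from other areas.

**2.1 Near-optimal responses.** Regularisation by ε-optimal responses was studied by Loridan and Morgan, among others; see the survey [6]. The version with coupled constraints that we analyse is developed in [17, 18]. Besançon, Anjos and Brotcorne [3] treat a closely related problem as a model of robustness.

Rates are known in special settings. Gan et al. [8] obtain a linear bound for finite games with a positive inducibility gap. Dütting, Roughgarden and Talgam-Cohen [7] obtain a square-root bound for approximately incentive-compatible contracts by moving the agent's payoff towards the principal's. A similar modification of the follower's objective is due to Molodtsov [12]. Lemma 3.1 below is the elementary comparison behind such arguments.

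On the negative side, Bolte et al. [5] show that smooth bi-level programming is as hard as general lower semicontinuous minimisation. Beck et al. [1] exhibit extreme sensitivity to the follower's feasibility tolerance. These are worst-case statements. Theorem 1.1 concerns a set of perturbations of nearly full measure in a cube, and we know of no published lower bound of this kind.

**2.2 Generic problems.** Perturbing objectives and right-hand sides to remove degeneracy goes back to Spingarn and Rockafellar [15]. Jongen and Shikhman [10] describe generic optimistic bi-level problems with one leader variable. The use of stratification and Sard's theorem in Theorem 1.3 is standard in semi-algebraic optimisation; see Ioffe [9]. The proof of Theorem 1.2 is a threshold argument like that of the isolation lemma [13].

**2.3 Nikodym sets.** Nikodym [14] constructed a set of full measure in the square, each point of which lies on a line that meets the set nowhere else. We need a quantitative relative: a bounded function that increases at a Hölder rate along prescribed rays, at most of the points where these rays arrive. Iterating a point-line configuration across scales to gain a power is an idea used by Logunov and Zakharov [11]. Our use of high-dimensional digits is in the spirit of Behrend [2]. The construction below relies on no result from these three papers.

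## 3 Problem analysis

Both upper bounds follow the same plan. The leader solves the optimistic problem for a slightly less concave follower and uses that decision against the true follower. The extra concavity confines the ε-optimal responses.

**Lemma 3.1.** *Suppose that $h_{p'}(x,\cdot)-h_p(x,\cdot)=\phi+\text{const}$ and $y'\in\mathcal Y_{p'}(x)$. Then $\phi(y)\le\phi(y')$ on $\mathcal Y_p(x)$, and $\phi(y)<\phi(y')+\epsilon$ on $\mathcal Y_{p,\epsilon}(x)$.*

*Proof.* Optimality of $y'$ gives $\phi(y)-\phi(y')\le h_p(x,y')-h_p(x,y)$. ∎

In particular, if $(u',t')=(u,t)-r(z,1)$, the lemma applies with $\phi(y)=\frac r2\|y-z\|^2$.

**3.1 Continuous data.** We show that the plan fails only on a union of thin layers of perturbations.

*Proof of Theorem 1.2.* Fix $\epsilon,\delta\in(0,1]$ and put $r=\epsilon/\delta^2$. Choose a $\delta$-net in $Y$ with $O(\delta^{-m})$ points. For a net point $z$ and a level $\nu\in\delta\mathbb Z\cap[\min f,\max f+\delta]$, let $E$ be the set of $p=(u,t,b)$ for which some $x\in X$ and $y\in\mathcal Y_p(x)$ satisfy

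$$f(x)\le\nu,\qquad g(x,z)\le b-2\Lambda\delta,\qquad\|y-z\|\le\delta .$$

The set $E$ is closed. Put $e=(z,1,0)$. By Lemma 3.1, $E+\rho e\subseteq E$ for all $\rho\ge0$. Hence $E\setminus(E+re)$ meets each line parallel to $e$ in an interval of $t$-length at most $r$. Within a fixed bounded set, it has measure $O(r)$. The union $N$ of these layers over all $(z,\nu)$ therefore has measure $O(\epsilon\delta^{-m-3})$ there.

Let $p\notin N$, and suppose that the optimistic problem for $(u,t,b-3\Lambda\delta)$ is feasible. By compactness, it has an optimal pair $(x,y)$. Choose $z$ within distance $\delta$ of $y$, and let $\nu=\delta\lceil f(x)/\delta\rceil$. Then $p\in E$, and therefore $p-re\in E$.

Let $x'$ witness the latter membership. By Lemma 3.1, every $y\in\mathcal Y_{p,\epsilon}(x')$ satisfies $\|y-z\|^2<\delta^2+2\epsilon/r=3\delta^2$, so that $g(x',y)\le b$. Thus

$$\theta(p,\epsilon)\le\theta^o(u,t,b-3\Lambda\delta)+\delta. \tag{3.1}$$

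Now take $\epsilon=2^{-j}$ and $\delta=\epsilon^\kappa$ with $0<\kappa<1/(m+3)$. By the Borel–Cantelli lemma, almost every $p$ satisfies (3.1) for all large $j$.

For fixed $(u,t)$, the function $b\mapsto\theta^o(u,t,b)$ is non-increasing and finite on a half-line. It is thus differentiable at almost every point of that half-line. At such points, (3.1) gives $\theta(p,2^{-j})\le\theta^o(p)+O(2^{-\kappa j})$. Monotonicity in $\epsilon$ extends the bound to all small $\epsilon$. Finally, let $\kappa$ tend to $1/(m+3)$ along a sequence. ∎

**3.2 Semi-algebraic data.** Here we can follow one optimal pair smoothly as $p$ varies, so no net is needed. We use two standard facts [4]. A semi-algebraic set is a finite union of smooth semi-algebraic manifolds. The critical values of a smooth semi-algebraic map from such a manifold to a Euclidean space form a semi-algebraic null set.

*Proof of Theorem 1.3.* By quantifier elimination, the set

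$$\{(p,x,y):x\in X,\ y\in\mathcal Y_p(x),\ g(x,y)\le b\}$$

is semi-algebraic. Decompose it into manifolds, and exclude the critical values of the projection onto $p$ from each of them.

Let $p$ be a remaining parameter with an optimistic optimal pair $(x,y)$. The projection is a submersion at $(p,x,y)$. On a closed ball $B$ centred at $p$, there is therefore a smooth map $p'\mapsto(x(p'),y(p'))$ that takes the value $(x,y)$ at $p$ and satisfies

$$x(p')\in X,\qquad y(p')\in\mathcal Y_{p'}(x(p')),\qquad g(x(p'),y(p'))\le b'.$$

Put $r=\epsilon^{1/3}$. For small $\epsilon$, the map $p'\mapsto p-r\,(y(p'),1,2\Lambda)$ sends $B$ into itself. By Brouwer's theorem, it has a fixed point $p'$. Write $(x',y')$ for the associated pair. Lemma 3.1 gives $\|y''-y'\|^2<2\epsilon/r=2r^2$ for all $y''\in\mathcal Y_{p,\epsilon}(x')$. Consequently,

$$g(x',y'')\le b-2\Lambda r+\sqrt2\Lambda r\le b .$$

Since $\|p'-p\|=O(r)$, we obtain $\theta(p,\epsilon)\le f(x')\le\theta^o(p)+O(\epsilon^{1/3})$.

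If $g$ is $C^2$, enlarge $\Lambda$ so that, for all $x'\in X$ and $y',y''\in Y$,

$$g(x',y'')-g(x',y')\le Q(y''):=\nabla_yg(x',y')^\top(y''-y')+\tfrac\Lambda2\|y''-y'\|^2 .$$

Put $r=\epsilon^{1/2}$ and use a fixed point of

$$p'\mapsto p-r\,\big(\Lambda y(p')-\nabla_yg(x(p'),y(p')),\ \Lambda,\ 1\big).$$

Lemma 3.1 with $\phi=rQ$ gives $Q<r$ on $\mathcal Y_{p,\epsilon}(x')$. As $g(x',y')\le b-r$, the decision $x'$ is again feasible, and the error is $O(r)$.

The incentive example of Section 1 shows that both exponents are sharp. It can be embedded in any dimension by taking $Y=[-1,1]\times\{0\}^{m-1}$. ∎

## 4 A Nikodym-type construction

In Section 3.1, each of about $\delta^{-m}$ directions contributed its own layer of bad perturbations. A lower bound requires many such layers to coexist, without the decisions made for one layer helping another. The following proposition achieves this. Write $\Omega=[0,1]^m\times[0,1)$.

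**Proposition 4.1.** *Let $L,m,\eta$ be as in Theorem 1.1. There are Borel maps $d:\Omega\to[-1,1]^m$ and $V:\Omega\to[0,\frac12]$, a Borel set $G\subseteq\Omega$ of measure greater than $1-\eta$, and $c_0\in(0,\frac12]$ such that*

$$\Big\|\frac{u-u_0}{t-t_0}-d(u_0,t_0)\Big\|^2+V(u,t)-V(u_0,t_0)\ge c_0(t-t_0)^{34/L} \tag{4.1}$$

*whenever $(u,t)\in G$, $(u_0,t_0)\in\Omega$ and $t_0<t$.*

We regard $u$ as position, $t$ as time and $d$ as velocity. At each scale, a point receives a time stamp that is preserved along its ray. As the point moves, the stamp becomes old, and $V$ rewards old stamps. Most points nevertheless have fresh stamps, because most of a high-dimensional cube lies near its boundary. Since old stamps are rare, their rewards can be large while $V$ stays bounded.

**4.1 The labelling procedure.** Put $q=\lceil22\ln L\rceil$. We may assume that $m=Lq$, since further coordinates can be ignored and given velocity zero. Split the coordinates into $L$ blocks of size $q$. In step $k=0,1,\dots$, block $k\bmod L$ is *active*. Set

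$$\ell_k=2^{-k},\qquad w_k=128^{-2\lfloor k/L\rfloor}\ell_k .$$

For a point $P=(u,t)\in\mathbb R^m\times[0,1)$, the procedure maintains a time window $I_k=[a_k,a_k+\ell_k)$. It also maintains an *anchor* $(o,T)$ for each coordinate $i$. The current slope of that coordinate is $(o-u_i)/(T-t)$.

To *round coordinate $i$ at time $T'$ with mesh $w$*, evaluate the line through $(u_i,t)$ and the anchor at time $T'$. Write the result as $o'+e$, with $o'\in w\mathbb Z$ and *residual* $e\in[-w/2,w/2)$. Then replace the anchor by $(o',T')$.

**Algorithm.** Labels of a point $P=(u,t)$.

1. **Initialisation.** Set $k=0$ and $a_0=0$. Give every coordinate the anchor $(0,65)$.

2. **Rounding.** Put $A=a_k+3\ell_k$. Round each active coordinate $i$ at time $A$ with mesh $w_k$, and call the residual $e_i$. Round it again at time $A-\ell_k$ with mesh $w_k/128$. Denote its three successive anchors by $(o_i^-,T^-)$, $(o_i,A)$ and $(o_i^+,A-\ell_k)$. The time $T^-$ is common to the block.

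3. **Time stamp.** Put
$$\Delta=\max_{i\text{ active}}\Big|\frac{o_i^--o_i}{T^--A}-\frac{o_i-o_i^+}{\ell_k}\Big|,\qquad\varphi(\sigma)=\frac{(A-\sigma)(T^--A)}{T^--\sigma}.$$
Let $\beta$ be the least $\sigma\in[a_k,a_k+\ell_k/2]$ with $\Delta\varphi(\sigma)\le\frac{131}{256}w_k$. If there is none, put $\beta=a_k+\ell_k/2$.

4. **Label.** If $t<\beta+\ell_k/2$, set $\omega_k=0$ and $a_{k+1}=\beta$. Otherwise, set $\omega_k=1$ and $a_{k+1}=a_k+\ell_k/2$. Increase $k$ and return to Step 2.

The *record* $H_k(P)$ consists of the anchors and labels produced before step $k$. It determines $I_0,\dots,I_k$.

**Lemma 4.2.** *We have $t\in I_{k+1}\subseteq I_k$ for all $k$. If $\omega_k=1$, then $|e_i|\le0.45\,w_k$ for every active $i$.*

*Proof.* Assume the inclusions for the earlier steps. The time $T^-$ is either $65$ or $a_{k-L}+2\ell_{k-L}$. In both cases,

$$T^-\ge\sup I_k+64\ell_k. \tag{4.2}$$

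Hence each rounding moves the anchor to an earlier time, and $0<\varphi\le3\ell_k$ on $I_k$.

Let $\tilde d_i$ be the slope after the first rounding. Direct calculation shows that the two residuals are

$$e_i=\varphi(t)\Big(\frac{o_i^--o_i}{T^--A}-\tilde d_i\Big)\qquad\text{and}\qquad\ell_k\Big(\frac{o_i-o_i^+}{\ell_k}-\tilde d_i\Big).$$

The second has absolute value at most $w_k/256$. Therefore

$$\Big|\max_i|e_i|-\Delta\varphi(t)\Big|\le\tfrac3{256}w_k. \tag{4.3}$$

In particular, $\Delta\varphi(t)\le\frac{131}{256}w_k$, so that $\beta\le t$. The inclusions follow for either label.

If $\omega_k=1$, then $\ell_k/2\le t-\beta<\ell_k$. Thus $\beta<a_k+\ell_k/2$, and so $\Delta\varphi(\beta)\le\frac{131}{256}w_k$. Moreover,

$$\frac{\varphi(t)}{\varphi(\beta)}=\Big(1-\frac{t-\beta}{A-\beta}\Big)\Big(1+\frac{t-\beta}{T^--t}\Big)\le\frac56\cdot\frac{65}{64}.$$

By (4.3), $\max_i|e_i|\le\big(\frac56\cdot\frac{65}{64}\cdot\frac{131}{256}+\frac3{256}\big)w_k<0.45\,w_k$. ∎

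Number the roundings of one coordinate by $\nu=0,1,\dots$. If rounding $\nu$ occurs in step $k$, its mesh is $w=128^{-\nu}\ell_k$ and its time $T$ satisfies $\ell_k<T-t\le3\ell_k$. It therefore changes the slope by at most $128^{-\nu}/2$.

The slopes thus converge, and we let $d(P)$ be their limit. For $P\in\Omega$, we have $|d_i(P)|\le\frac1{64}+\frac{64}{127}<1$.

The changes after rounding $\nu$ sum to at most $128^{-\nu}/254$. Hence the ray $R(\sigma)=u+(\sigma-t)d(P)$ passes close to the anchor $(o,T)$ produced by that rounding:

$$|R_i(T)-o|\le\tfrac3{254}w<w/2. \tag{4.4}$$

**4.2 Labels along rays.** The next lemma says that the label sequence increases lexicographically along the ray.

**Lemma 4.3.** *Let $t<t'<1$ and $P'=(R(t'),t')$. The label sequences of $P$ and $P'$ differ. At the first index $j$ where they differ, $\omega_j(P)=0$, $\omega_j(P')=1$ and $t'-t<2^{-j}$.*

*Proof.* Suppose that $H_k(P)=H_k(P')$, so that $t,t'\in I_k$. We claim that step $k$ gives both points the same anchors.

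Consider either rounding of an active coordinate $i$, at time $T$ with mesh $w$. Assume that both points enter it with the same anchor $(\bar o,\bar T)$. Recall that $\bar T>T$. The line through $(R_i(\sigma),\sigma)$ and this anchor has, at time $T$, the position

$$\xi(\sigma)=\bar o-(\bar T-T)\,\frac{\bar o-R_i(\sigma)}{\bar T-\sigma}.$$

This function is linear-fractional with no pole in $[t,T]$, so it is monotone there.

Let $o$ be the lattice point selected for $P$. By definition, $\xi(t)\in o+[-w/2,w/2)$. By (4.4), the same interval contains $\xi(T)=R_i(T)$. It therefore contains $\xi(t')$, and $P'$ also selects $o$. Applying this to the two roundings in turn proves the claim.

Both points thus receive the same stamp $\beta$. Since $t'>t$, we get $\omega_k(P')\ge\omega_k(P)$, and equality implies $H_{k+1}(P)=H_{k+1}(P')$. The records cannot agree forever, because the windows shrink to a point. At the first index $j$ with different labels, both times still lie in $I_j$. ∎

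We now encode the lexicographic order by a real number. Put

$$\lambda=2^{-32/L},\qquad\gamma=(1-\lambda)/2 .$$

Since $L\ge32$, we have $8/L\le\gamma\le\lambda$. Let $\mu_0=1$. Let $\mu_{k+1}=\lambda\mu_k$ if $\omega_k=0$, and $\mu_{k+1}=\gamma\mu_k$ if $\omega_k=1$. Define

$$W(P)=(1-\gamma)\sum_{k\ge0}\omega_k\mu_k .$$

The contribution of index $k$ is at most $\mu_k-\mu_{k+1}$. Hence the indices from $j$ onwards contribute at most $\mu_j$, and $0\le W\le1$. If the labels of any two points $P,P'$ first differ at $j$, with $\omega_j(P')=1$, then

$$\gamma\mu_j=(1-\gamma-\lambda)\mu_j\le W(P')-W(P)\le\mu_j\le\lambda^j. \tag{4.5}$$

**4.3 Typical points.** For most points, the weights $\mu_k$ decay slowly and the records tolerate small changes of position.

**Lemma 4.4.** *There are $c\in(0,1)$ and a Borel set $G\subseteq\Omega$ of measure greater than $1-\eta$ such that, for all $(u,t)\in G$ and all $k$:*

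*(i) $\mu_k(u,t)\ge c\,2^{-34k/L}$;*

*(ii) $H_k(u',t)=H_k(u,t)$ whenever $\|u'-u\|_\infty<c\,2^{-k-16k/L}$.*

*Proof.* Fix $t$, and let $u$ be uniform on $[0,1]^m$. Given the previous anchors and the window, each rounding cuts one coordinate axis into intervals of equal length. The label is then determined by the anchors, the window and $t$. By induction, the points with a given record $H_k$ form a box $J_1\times\dots\times J_m$. We ignore boxes of measure zero. Conditionally on $H_k$, the coordinates $u_i$ are independent and uniform on the intervals $J_i$.

Put $Z_i=w_{k'}/|J_i|$, where $k'\ge k$ is the next step in which $i$ is active, and put $\Phi_i=1+2Z_i$. Initially, $Z_i\le1$. A superscript $+$ denotes the value after step $k$. Only active coordinates change, so let $i$ be active and write $w=w_k$.

The quantity rounded first is an affine function of $u_i$ with derivative $(T^--A)/(T^--t)\in[\frac{61}{64},1]$. The first grid on the $u_i$-axis therefore has spacing in $[w,2w]$. For the second rounding, the derivative is $\ell_k/(A-t)\le\frac12$, so the spacing is at least $w/64$. Thus $J_i$ is cut into at most

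$$64|J_i|/w+2\,(|J_i|/w+2)=66|J_i|/w+4$$

pieces. The conditional expectation of $1/|J_i^+|$ is at most this number divided by $|J_i|$. Since $w_{k+L}=2^{-L-14}w$, we obtain

$$\mathbb E[2Z_i^+\mid H_k]\le2^{-L-13}(66+4Z_i)\le2^{-L}\Phi_i. \tag{4.6}$$

In particular, $\mathbb E Z_i\le1$ at every step.

Let $C_i$ be the event $|e_i|\le0.45w$. It is a periodic condition on $u_i$, with density $0.9$ and period at most $2w$. Hence $\mathbb P(C_i\mid H_k)\le0.9\,\Phi_i$. Together with (4.6), this gives

$$\mathbb E[\Phi_i^+\mid H_k]\le(1+2^{-L})\Phi_i,\qquad\mathbb E[\mathbf 1_{C_i}\Phi_i^+\mid H_k]\le0.91\,\Phi_i .$$

By Lemma 4.2,

$$\mu_{k+1}^{-1}\le\mu_k^{-1}\Big(\lambda^{-1}+\gamma^{-1}\prod_{i\text{ active}}\mathbf 1_{C_i}\Big).$$

Given $H_k$, the pair $(\mathbf 1_{C_i},\Phi_i^+)$ depends on $u_i$ alone. For $M_k=\mu_k^{-1}\prod_i\Phi_i$, conditional independence therefore yields

$$\mathbb E[M_{k+1}\mid H_k]\le\Big(\frac{(1+2^{-L})^q}{\lambda}+\frac{0.91^q}{\gamma}\Big)M_k\le2^{33/L}M_k .$$

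The last inequality uses $(1+2^{-L})^q\le1+\frac1{8L}$, $0.91^q\le L^{-2}$ and $\gamma\ge8/L$.

It follows that $\mathbb E\mu_k^{-1}\le3^m2^{33k/L}$. By Markov's inequality, (i) fails at index $k$ with probability at most $3^mc\,2^{-k/L}$.

For (ii), it suffices that each $u_i$ has distance at least $\rho=c\,2^{-k-16k/L}$ from the endpoints of $J_i$. For one coordinate, this fails with probability at most

$$\mathbb E\big[2\rho/|J_i|\big]\le2\rho/w_{k+L}\le2^{L+15}c\,2^{-2k/L}.$$

Summing over $i$ and $k$ gives a total failure probability of $O(c)$, uniformly in $t$. All quantities involved are Borel functions of $(u,t)$. For small $c$, the lemma follows from Fubini's theorem. ∎

*Proof of Proposition 4.1.* Take $c$ and $G$ from Lemma 4.4, and set

$$V=\frac{c^2}{32}W,\qquad c_0=\frac{\gamma c^3}{32}.$$

Let $P=(u,t)\in G$, $P_0=(u_0,t_0)\in\Omega$ and $s=t-t_0>0$. Denote the norm in (4.1) by $\alpha$. The ray of $P_0$ reaches the point $P'=(u_0+s\,d(P_0),t)$, whose distance from $P$ is $\alpha s$. By Lemma 4.3, the labels of $P_0$ and $P'$ first differ at an index $j$ with $s<2^{-j}$ and $\omega_j(P')=1$.

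Suppose first that $P$ and $P'$ share the labels $\omega_0,\dots,\omega_j$. Then (4.5) and Lemma 4.4(i) give

$$V(P)-V(P_0)\ge\frac{c^2}{32}\,\gamma\,\mu_j(P)\ge c_0\,2^{-34j/L}\ge c_0\,s^{34/L}.$$

Otherwise, the labels of $P$ and $P'$ first differ at an index $k\le j$. Their records $H_{k+1}$ then differ, and Lemma 4.4(ii) gives $\alpha s\ge\frac c4\,2^{-k-16k/L}$. As $s<2^{-k}$, we get $\alpha^2\ge\frac{c^2}{16}\lambda^k$.

The points $P$ and $P_0$ share their first $k$ labels, so $|V(P)-V(P_0)|\le\frac{c^2}{32}\lambda^k$. The left-hand side of (4.1) is therefore at least

$$\frac{c^2}{32}\lambda^k\ge\frac{c^2}{32}s^{32/L}\ge c_0\,s^{34/L}.\qquad∎$$

## 5 A slowly converging problem

We now prove Theorem 1.1. Put $\kappa=34/L$ and take $d,V,G,c_0$ from Proposition 4.1. By Lusin's theorem, $G$ contains a compact set $K$ of measure greater than $1-\eta$ on which $d$ and $V$ are continuous.

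**Problem.** The leader chooses incentives $(v,r)$, a target $z$ and a bound $\tau$ on the squared deviation from the target. Let

$$X_0=[0,1]^m\times[0,1]\times[-1,1]^m,\qquad X=X_0\times[-1,9m],\qquad Y=[-2,2]^m .$$

For $x=(v,r,z,\tau)$, define

$$f(x)=\tau+\psi(v,r,z),\qquad g(x,y)=\|y-z\|^2-\tau,\qquad h(x,y)=-v^\top y+\tfrac r2\|y\|^2 ,$$

where $\psi$ is supplied by the next lemma.

**Lemma 5.1.** *There is a continuous function $\psi\ge-\frac12$ on $X_0$ such that $\psi(P,d(P))\le-V(P)$ for all $P\in K$, and*

$$\psi(v,r,z)\ge c_0(t-r)^\kappa-V(u,t)-\Big\|\frac{u-v}{t-r}-z\Big\|^2\qquad\forall(u,t)\in K\text{ with }t>r. \tag{5.1}$$

*Proof.* Let $\Psi(v,r,z)$ be the supremum of $-\frac12$ and all right-hand sides in (5.1). Let $\bar\Psi\le\frac12$ be its upper semicontinuous envelope. We claim that $\bar\Psi(P,d(P))\le-V(P)$ for $P\in K$.

Take $(v_j,r_j,z_j)\to(P,d(P))$ and $(u_j,t_j)\in K$ with $t_j>r_j$, such that the right-hand sides in (5.1) converge to a limit of at least $-\frac12$. We may assume that $(u_j,t_j)$ converges in $K$.

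If $t_j-r_j$ has a positive limit, then (4.1) bounds the limit of the right-hand sides by $-V(P)$. If $t_j-r_j\to0$, then boundedness of $(u_j-v_j)/(t_j-r_j)$ forces $(u_j,t_j)\to P$. The same bound then follows from the continuity of $V$ on $K$. Since $-V(P)\ge-\frac12$, the claim holds.

Define $\chi(P,d(P))=-V(P)$ on the compact graph of $d|_K$, and $\chi=1$ elsewhere. Then $\chi$ is lower semicontinuous and $\bar\Psi\le\chi$. On a metric space, a continuous function can be inserted between an upper semicontinuous real function and a larger lower semicontinuous one [16]. Any such function serves as $\psi$. ∎

*Proof of Theorem 1.1.* Let $p=(u,t,b)\in K\times[0,1]$. Every decision with $\tau=9m$ is feasible, so all optimal values are finite.

At $x=(u,t,d(u,t),-b)$, the function $h_p(x,\cdot)$ vanishes identically. The response $y=d(u,t)$ is then optimal and satisfies the constraint. Hence

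$$\theta^o(p)\le-b-V(u,t). \tag{5.2}$$

Now let $x=(v,r,z,\tau)$ be feasible for the ε-approximation. Put $s=t-r$ and

$$S=\sup\{\|y-z\|^2:y\in\mathcal Y_{p,\epsilon}(x)\},$$

so that $\tau\ge S-b$. If $S\ge1$, then $f(x)\ge\frac12-b\ge\theta^o(p)+c_0\epsilon^\kappa$.

Suppose that $S<1$. The box $Y$ contains the unit ball around $z$, so no boundary point of $Y$ is optimal for

$$h_p(x,y)=(u-v)^\top y-\tfrac s2\|y\|^2 .$$

This forces $s>0$, with maximiser $\bar y=(u-v)/s$ in $Y$. The ε-optimal responses are then the points of $Y$ with $\|y-\bar y\|^2<2\epsilon/s$. Moving from $\bar y$ directly away from $z$ shows that

$$1>S\ge\min\big\{1,\ \|\bar y-z\|^2+2\epsilon/s\big\}.$$

Thus $s>2\epsilon$ and $S\ge\|\bar y-z\|^2$. By (5.1) and (5.2),

$$f(x)\ge-b-V(u,t)+c_0s^\kappa\ge\theta^o(p)+c_0\epsilon^\kappa .$$

We have shown that $\theta(p,\epsilon)\ge\theta^o(p)+c_0\epsilon^\kappa$ for all $p\in K\times[0,1]$ and all $\epsilon\in(0,1]$. By Theorem 1.2, $\theta^*(p)=\theta^o(p)$ for almost every such $p$. ∎

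The bound also applies to any leader who knows the follower's objective only up to a uniform error $\epsilon$, which is one of the interpretations suggested in [17]. Indeed, the continuous function

$$(x,y)\mapsto\min\Big\{h_p(x,y)+\epsilon,\ \max_{y'\in Y}h_p(x,y')\Big\}$$

is within $\epsilon$ of $h_p$, and every point of $\mathcal Y_{p,\epsilon}(x)$ maximises it. A decision that is feasible for all continuous follower objectives within this distance therefore costs at least $\theta(p,\epsilon)$, however it is computed.

## 6 Conclusion

For continuous data with a constraint that is Lipschitz in $y$, the convergence result of [17] can be strengthened to a power rate for almost every perturbation $(u,t,b)$. The best exponent is $m^{-1+o(1)}$. In the problem of Section 5, an accuracy of $\delta$ requires $\epsilon\le(\delta/c_0)^{L/34}$ for most perturbations, where $L$ can be of order $m/\log m$. For semi-algebraic Lipschitz data, a tolerance of order $\delta^3$ generically suffices in every dimension, and it can be necessary.

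Several questions remain. We do not know whether the logarithm in (1.3) is needed, or what $\kappa_m$ is for small $m$. Our lower bound concerns the perturbations in (1.1), and larger families, such as arbitrary quadratic forms in $y$, might give better exponents. Finally, the leader's objective in Section 5 is only continuous. It would be useful to know how the generic exponent changes when all data have a prescribed number of derivatives.
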